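\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\n}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mA}{{\mathcal{M}_{\mathcal{A}}}}
\newcommand{\mrho}{{\mathcal{M}_{\rho}}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}

\title{A short proof of practical stability for singularly perturbed hybrid
systems with jumps from the boundary layer manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of two theorems of Krila\v{s}evi\'c and Grammatico on
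hybrid systems whose reduced dynamics jump from the boundary layer manifold.
The hypotheses are practical stability conditions on the reduced and boundary
layer systems, and a dwell time before all but boundedly many early jumps. We
state explicitly the uniformity in these hypotheses that the original proof
uses, and show that without any such uniformity the result is false. First, we
obtain practical attractivity when the fast states that affect the slow jumps
lie in a compact set. Second, without this compactness, we obtain semi-global
practical asymptotic stability when jumps preserve the target set. Both results
come from one estimate, which needs no composite Lyapunov function and holds
for any positive dwell time. Finally, the argument admits fast jumps that do
not increase the boundary layer Lyapunov function, provided that hybrid time
counts only the slow jumps.
\end{abstract}

\section{Introduction}

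When some states of a control system are much faster than the others, one would
like to study the two groups separately. Singular perturbation theory, which
goes back to Tikhonov \cite{tikhonov}, justifies this. The fast states approach
a manifold of steady states, and the slow states then follow a reduced system
defined on that manifold. In a hybrid system, however, every jump may throw the
fast states off the manifold.

For hybrid systems, practical stability results are given in \cite{sanfelice}
and, via averaging, in \cite{wang1}, \cite{wang2}. There, the reduced jump
mapping ranges over all values of the fast states. In \cite{rejeb}, the authors
study linear systems whose reduced jumps start on the manifold, and show that
the extra dwell time needed by the fast states vanishes with the time-scale
parameter. In \cite{KG}, Krila\v{s}evi\'c and Grammatico treat nonlinear
inclusions with reduced jumps of this kind. Their proof, the only one known to
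us, uses six lemmas and a composite Lyapunov function
$V_1+\sqrt{\varepsilon}V_2$, whose error terms are balanced against the decay
rates of the reduced system. More recently, \cite{crisafulli} obtains a similar
reduced system as a limit of two-timescale simulations. That work describes the
limit sets of iterates that are assumed to be bounded.

\emph{Contribution}: We reprove \cite[Thms.~1, 2]{KG}, with the hypotheses read
as in Remark~\ref{rem:reading}. The simplifications are the following:
\begin{itemize}
\item The two Lyapunov functions are never combined, and no decay rate of the
slow states is estimated. Under a dwell time, the slow states inherit the
behavior of the reduced system by compactness. This also covers jumps from the
small region in which no Lyapunov inequality is assumed.
\item A single bound on solutions, fixed before the tuning parameters, gives
boundedness at large radii and stability at small radii. The second theorem
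then takes a few lines.
\item The dwell time need not be long, and the two boundary layer parameters
$\varepsilon$ and $\beta$ need not be tuned one after the other.
\end{itemize}

The ingredients are classical. We pass to the limit in a differential inclusion
by averaging in a convex set, as in \cite{filippov}. We extend a finite-horizon
estimate by restarting it, as in \cite{teel} and \cite[Ch.~7]{goebel}. From
\cite{KG} we keep two ideas: the estimate of the fast transient, and the
composition of bounds across irregular jumps. All of these steps are proved
below, and the only theorem invoked is that of Arzel\`a--Ascoli.

\emph{Notation}: We write $\n{x}_{\mathcal S}$ for the Euclidean distance from
$x$ to $\mathcal S$, and $\mathbb B$ for the closed unit ball. Class
$\mathcal K$ consists of the continuous, strictly increasing functions on
$\R_+$ that vanish at zero. A set-valued mapping on a closed set is outer
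semicontinuous if its graph is closed. Solutions $\phi(t,j)$ are understood as
in \cite{goebel} and need not be maximal; we call $t+j$ the hybrid time.

Our systems have positive parameters $\gamma,\tau,\varepsilon,\beta$. A
statement holds \emph{for small parameters} if there is $\gamma^*>0$ such that,
for each $\gamma<\gamma^*$ and each admissible $\tau$, there is
$\varepsilon^*>0$ such that it holds for all $\varepsilon,\beta<\varepsilon^*$.
Finitely many such statements hold simultaneously for small parameters.

\begin{defn}[SGPAS]\label{def:sgpas}
A set $\mathcal S$ is semi-globally practically asymptotically stable (SGPAS)
if, given $\Delta>\delta>0$, the following hold for small parameters:
\begin{enumerate}
\item (Stability) there is $r>0$ such that every solution with
$\n{\phi(0,0)}_{\mathcal S}\le r$ satisfies
$\n{\phi(t,j)}_{\mathcal S}\le\delta$ on its domain;
\item (Practical attractivity) there is $T>0$ such that every solution with
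$\n{\phi(0,0)}_{\mathcal S}\le\Delta$ satisfies
$\n{\phi(t,j)}_{\mathcal S}\le\delta$ whenever $t+j\ge T$.
\end{enumerate}
If only the second item is required, $\mathcal S$ is practically attractive.
\end{defn}

Since a tail of a solution is a solution, these properties imply those of
\cite[Def.~1]{KG} as $(\gamma,\tfrac1\tau,\varepsilon,\beta)\to0$.

\section{Singular perturbations of hybrid systems}

We state the two theorems for a boundary layer system that only flows, and then
allow it to jump.

\subsection{Continuous boundary layer dynamics}

Let $x=(x_1,x_2)$ evolve according to
\begin{subequations}\label{eq:sys}
\begin{align}
(\dot x_1,\varepsilon\dot x_2)&\in F(x), &&\text{if } x\in\cX:=\cX_1\times\cX_2,
\label{eq:flow}\\
x^+&\in G(x), &&\text{if } x\in D_1\times D_2, \label{eq:jump}
\end{align}
\end{subequations}
where $D_i\subset\cX_i\subset\R^{n_i}$ are closed. The fast state splits as
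$x_2=(x_2',x_2'')\in\cX_2'\times\cX_2''=\cX_2$. The part $x_2''$ collects
counters, references and other states that need not stay bounded. The remaining
states are $z:=(x_1,x_2')\in\cZ:=\cX_1\times\cX_2'$.

The mappings $F,G$ depend on $\beta\in(0,\bar\beta]$,
$\gamma\in(0,\bar\gamma]$ and $\tau\in\mathcal T\subset(0,\infty)$. We set
$\mathcal P:=[0,\bar\beta]\times[0,\bar\gamma]\times\overline{\mathcal T}$,
with the closure taken in $[0,\infty]$.

\begin{assum}\label{as:reg}
We have $G(x)=G_1(z)\times G_2'(x)$, where $G_1$ takes values in $\cZ$ and
$G_2'$ in $\cX_2''$. The mapping $G_1$ is outer semicontinuous and locally
bounded in $(z,\beta,\gamma,\tau)\in\cZ\times\mathcal P$; it may be empty away
from the jump set. For each $\gamma>0$ and $\tau\in\mathcal T$, the set of slow
velocities
\[
F_1(z):=\operatorname{cl}\{f_1\mid (f_1,f_2)\in F(z,x_2''),\ x_2''\in\cX_2''\}
\]
is outer semicontinuous and locally bounded in
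$(z,\beta)\in\cZ\times[0,\bar\beta]$. The fast velocities need not be defined
at $\beta=0$.
\end{assum}

The steady states of $x_2$ are described by a mapping $H$, and the target of
$x_1$ by a set $\cA$. Neither depends on the parameters.

\begin{assum}\label{as:H}
The set $\cA\subset\cX_1$ is nonempty and compact. Moreover,
$H(x_1)=H_1(x_1)\times\cX_2''$, where $H_1:\cX_1\rightrightarrows\cX_2'$ is
outer semicontinuous and locally bounded, with nonempty values.
\end{assum}

Let $\cX^\rho:=\{x\in\cX\mid\n{x_1}_\cA\le\rho\}$. The boundary layer manifold
and its restrictions are
\[
\cM:=\{x\in\cX\mid x_2\in H(x_1)\},\qquad
\mrho:=\cM\cap\cX^\rho,\qquad
\mA:=\{x\in\cM\mid x_1\in\cA\}.
\]
The next assumption says that the fast flow approaches $\mrho$ when $x_1$ is
frozen.

\begin{assum}\label{as:fast}
For each $\rho>0$ there are class $\mathcal K$ functions
$\ua_{2,\rho}\le\oa_{2,\rho}$ with
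$k_{2,\rho}:=\ua_{2,\rho}^{-1}\circ\oa_{2,\rho}$ defined on $\R_+$, and with the
following property. For each $\Delta>0$ there are a $C^1$ function
$V_{2,\rho}$, functions $\alpha_{2,\rho},\alpha_\beta\in\mathcal K$ and $M>0$
such that, for $x\in\cX^\rho$ and $(f_1,f_2)\in F(x)$,
\begin{subequations}\label{eq:V2}
\begin{align}
&\ua_{2,\rho}(\n{x}_\mrho)\le V_{2,\rho}(x)\le\oa_{2,\rho}(\n{x}_\mrho),
\label{eq:V2a}\\
&\langle\nabla_{x_2}V_{2,\rho}(x),f_2\rangle\le-\alpha_{2,\rho}(\n{x}_\mrho)
&&\text{if }\alpha_\beta(\beta)\le\n{x}_\mrho\le\Delta,\\
&\n{\nabla_{x_1}V_{2,\rho}(x)}\le M &&\text{if }\n{x}_\mrho\le\Delta.
\end{align}
\end{subequations}
Of these objects, only $V_{2,\rho}$ may depend on $\beta,\gamma,\tau$.
\end{assum}

The fast states need some time to return to the manifold after a jump. Let
$\theta=\theta(\tau)>0$ be a dwell time.

\begin{defn}[Regular jump]
A jump is regular if the flow interval that precedes it lasts at least
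$\theta$, and irregular otherwise. A solution is regular if all its jumps are.
\end{defn}

\begin{assum}\label{as:dwell}
For each $\Delta>0$ there are $N$ and $T^*$ such that every solution of
\eqref{eq:sys} with $\n{\phi_1(0,0)}_\cA\le\Delta$ has at most $N$ irregular
jumps, all at times $t\le T^*$. The time $T^*$ may depend on the parameters,
but $N$ does not.
\end{assum}

The reduced system is
\begin{subequations}\label{eq:red}
\begin{align}
\dot y&\in F_{\rm r}(y):=\overline{\operatorname{co}}\,F_1(\{y\}\times H_1(y)),
&&\text{if }y\in\cX_1,\\
y^+&\in G_{\rm r}(y):=\{g_1\mid(g_1,g_2')\in G_1(\{y\}\times H_1(y))\},
&&\text{if }y\in D_1.
\end{align}
\end{subequations}
Its parameters are $\gamma$ and $\tau$. If $F_1$ or $G_1$ depends on $\beta$,
it is evaluated here at $\beta=0$.

\begin{assum}\label{as:slow}
The set $\cA$ is practically attractive for \eqref{eq:red}. There are class
$\mathcal K$ functions $\ua_1\le\oa_1$ with $k_1:=\ua_1^{-1}\circ\oa_1$ defined
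on $\R_+$, and with the following property. For each $\Delta>0$ there are
$\alpha_\gamma\in\mathcal K$ and a $C^1$ function $V_1$ such that
$\ua_1(\n{y}_\cA)\le V_1(y)\le\oa_1(\n{y}_\cA)$ on $\cX_1$ and, whenever
$\alpha_\gamma(\gamma)\le\n{y}_\cA\le\Delta$,
\begin{equation}\label{eq:V1}
\langle\nabla V_1(y),f\rangle\le0\ \text{ for }f\in F_{\rm r}(y),\qquad
V_1(y^+)\le V_1(y)\ \text{ for }y\in D_1,\ y^+\in G_{\rm r}(y).
\end{equation}
Of these objects, only $V_1$ may depend on $\gamma,\tau$.
\end{assum}

\begin{theorem}[{\cite[Thm.~1]{KG}}]\label{thm:1}
Let Assumptions \ref{as:reg}--\ref{as:slow} hold and let $\cX_2'$ be compact.
Then $\cA\times\cX_2$ is practically attractive for \eqref{eq:sys}.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:1}.
\end{proof}

Stability calls for a further condition, since a jump may take the state far
from $\mA$ even if it starts there.

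\begin{assum}\label{as:inv}
For all parameters in $\mathcal P$, the mapping $G_1$ sends the projection of
$\mA$ onto $\cZ$ into itself; in short, $G(\mA)\subset\mA$.
\end{assum}

\begin{theorem}[{\cite[Thm.~2]{KG}}]\label{thm:2}
Let Assumptions \ref{as:reg}--\ref{as:inv} hold. Then $\mA$ is SGPAS for
\eqref{eq:sys}, whether or not $\cX_2'$ is compact.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:2}.
\end{proof}

\begin{remark}\label{rem:reading}
Our hypotheses restate \cite[Assums.~1--8]{KG}, with
$\theta=\underline\sigma(\tau)$. The wording there leaves four points open, and
we have settled them in the way that the proofs there require.
\begin{enumerate}
\item The set $\cA$ is compact, and the lower Lyapunov bounds can be inverted.
This is used in \cite[Lemma~1, App.~A.3, Rem.~3]{KG}.
\item Regularity is uniform in the parameters and in $x_2''$. In
\cite[Lemmas~1--3]{KG}, constants are chosen before $\beta$ and for all
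$x_2''$. In \cite[App.~A.3, Lemma~6]{KG}, bounds on $G$ are fixed before any
parameter.
\item The numbers $N$ and $T^*$ are common to all the solutions considered, and
$N$ is known before the parameters are chosen, as in \cite[App.~A.3]{KG}.
\item The reduced system does not involve $\beta$, and its threshold for
$\gamma$ does not involve $\tau$, since $\gamma$ is tuned first.
\end{enumerate}
Section~\ref{sec:ex} shows that Theorem~\ref{thm:1} fails without uniformity in
$\beta$, in $x_2''$, or of $T^*$. On the other hand, we do not need
completeness of solutions, conditions (7c) and (7d) of \cite{KG}, or the decay
rates in (10b) and (10c) there.
\end{remark}

\subsection{Hybrid boundary layer dynamics}

We now call the jumps in \eqref{eq:jump} slow, and add fast jumps
\begin{equation}\label{eq:fastjump}
x^+\in\{x_1\}\times G_2(x)\subset\cX,\qquad
\text{if }x\in\cX_1\times D_2^{\rm f},
\end{equation}
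where $D_2^{\rm f}\subset\cX_2$. No dwell time is imposed on them. For this
system, let $j$ count the slow jumps only, and let the flow intervals be the
stretches of a solution delimited by slow jumps. These conventions apply to
Definition~\ref{def:sgpas}, to regular jumps and to Assumption~\ref{as:dwell}.

\begin{corollary}
Suppose that the jumps \eqref{eq:fastjump} do not increase any of the functions
$V_{2,\rho}$. With the above conventions, Theorems~\ref{thm:1} and~\ref{thm:2}
hold for the system \eqref{eq:sys}, \eqref{eq:fastjump}.
\end{corollary}
\begin{proof}
Within a flow interval, the appendices use the dynamics in two ways. The slow
state is absolutely continuous with $\dot x_1\in F_1(z)$, and $V_{2,\rho}$
decreases as described in the proof of Lemma~\ref{lem:fast}. A fast jump leaves
$x_1$ unchanged and does not increase $V_{2,\rho}$, so both facts persist.
\end{proof}

This is weaker than \cite[Cor.~1]{KG} in one respect: there, hybrid time counts
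all jumps. That version needs a further hypothesis. Indeed, take
$\dot x_1=-x_1$ and $\varepsilon\dot x_2=-x_2$ on $\R\times[-1,1]$, with no slow
jumps and with the fast jump $x_2^+=0$ at $x_2=0$. One solution stays at
$(1,0)$ by jumping forever.

\section{Illustrative example}\label{sec:ex}

Consider slow states $(u,p)\in\R_+\times[0,1]$ and a fast state $q\in[0,1]$,
with
\[
\dot u=-u,\quad\dot p=1,\quad\varepsilon\dot q=-q;\qquad\quad
(u,p,q)^+=(\tfrac u2+q,\,0,\,1)\ \text{ if }p=1.
\]
Take $\cA=\{u=0\}$ and $H=\{0\}$. The reduced dynamics of $u$ are $\dot u=-u$,
$u^+=u/2$. Assumptions \ref{as:reg}--\ref{as:slow} hold with $V_1=u^2$,
$V_{2,\rho}=q^2$ and $\theta=N=T^*=1$, so Theorem~\ref{thm:1} applies.

Each variant below keeps these reduced dynamics of $u$ and both Lyapunov
functions, but loses one of the uniformities in Remark~\ref{rem:reading}. In
each, solutions that start with $u=0$ reach $u\ge1$ at arbitrarily late times,
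so practical attractivity fails.

\emph{Dependence on $\beta$.} Let $u^+=u/2+\min\{1,q/\beta\}$ for $\beta>0$, and
$u^+=u/2$ for $\beta=0$. The jump mapping is continuous for each fixed $\beta$.
Yet, for any $\varepsilon$ and any $0<\beta\le e^{-1/\varepsilon}$, every jump
after the first gives $u^+\ge1$.

\emph{Dependence on $x_2''$.} Add a constant state $x_2''=w\in\R_+$ and let
$\dot u=-u+wq$. Every period that follows a jump ends with
$u\ge w\int_0^1e^{t-1-t/\varepsilon}\,dt$. This exceeds $1$ for large $w$, and
the initial distance to $\cA\times\cX_2$ does not restrict $w$.

\emph{Late irregular jumps.} Let $p\in[0,1]\cup\{2\}$ and $\dot p=p$, with jumps
at $p\in\{1,2\}$ and $p^+=4-2p$. No solution jumps more than twice. If
$p(0,0)\in(0,1)$, both jumps occur at $t=-\ln p(0,0)$, and the second gives
$u^+\ge1$.

\section{Conclusion}

Under the uniform hypotheses of Section~2, any positive dwell time lets the
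fast states approach the manifold before each regular jump. The slow states
then inherit practical attractivity from the reduced system by compactness, and
the reduced Lyapunov function serves only to bound overshoots. If jumps
preserve $\mA$, the same bound gives stability.

\begin{thebibliography}{99}
\bibitem{rejeb} J.~Ben Rejeb, I.-C.~Mor\u{a}rescu, A.~Girard, and J.~Daafouz.
Stability analysis of a general class of singularly perturbed linear hybrid
systems. arXiv:1706.04932, 2017.

\bibitem{crisafulli} M.~F.~Crisafulli and A.~R.~Teel. Two-timescale asymptotic
simulations of hybrid inclusions with applications to stochastic hybrid
optimization. arXiv:2604.03415, 2026.

\bibitem{filippov} A.~F.~Filippov. \emph{Differential Equations with
Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{goebel} R.~Goebel, R.~G.~Sanfelice, and A.~R.~Teel. \emph{Hybrid
Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University
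Press, 2012.

\bibitem{KG} S.~Krila\v{s}evi\'c and S.~Grammatico. Stability of singularly
perturbed hybrid systems with restricted systems evolving on boundary layer
manifolds. arXiv:2303.18238, 2023.

\bibitem{sanfelice} R.~G.~Sanfelice and A.~R.~Teel. On singular perturbations
due to fast actuators in hybrid control systems. \emph{Automatica},
47:692--701, 2011.

\bibitem{teel} A.~R.~Teel, L.~Moreau, and D.~Ne\v{s}i\'c. A unified framework
for input-to-state stability in systems with two time scales. \emph{IEEE
Transactions on Automatic Control}, 48:1526--1544, 2003.

\bibitem{tikhonov} A.~N.~Tikhonov. Systems of differential equations containing
small parameters in the derivatives. \emph{Matematicheskii Sbornik},
31(73):575--586, 1952.

\bibitem{wang1} W.~Wang, A.~R.~Teel, and D.~Ne\v{s}i\'c. Analysis for a class of
singularly perturbed hybrid systems via averaging. \emph{Automatica},
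48:1057--1068, 2012.

\bibitem{wang2} W.~Wang, A.~R.~Teel, and D.~Ne\v{s}i\'c. Averaging in singularly
perturbed hybrid systems with hybrid boundary layer systems. In \emph{IEEE
Conference on Decision and Control}, 2012.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:1}}\label{app:1}

Assumptions \ref{as:reg}--\ref{as:slow} are in force. Compactness of $\cX_2'$
is used only in the last paragraph of this appendix. For $x\in\cX$ we have
\[
\n{x_1}_\cA\le\n{x}_\mA,\qquad \n{x}_\cM\le\n{x}_\mrho\le\n{x}_\mA.
\]
These distances depend only on $z$, so we also write them with $z$ in place of
$x$. The sets $\cZ_s:=\{z\in\cZ\mid\n{z}_\mA\le s\}$ are compact. For $s>0$, let
$h(s)$ and $g(s)$ be the least numbers in $[s,\infty)$ such that
\begin{align}
&\n{x_1}_\cA\le s\ \text{ and }\ \n{x}_\cM\le s
\quad\Longrightarrow\quad\n{x}_\mA\le h(s),\label{eq:h}\\
&G_1(\cZ_s)\subset\cZ_{g(s)}\quad\text{for all parameters in }\mathcal P.
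\label{eq:g}
\end{align}
They exist because $H_1$ and $G_1$ are locally bounded.

\subsection{Analysis of the fast states}

\begin{lemma}\label{lem:fast}
Fix $\gamma,\tau,\rho$ and $0<v\le b$. For all sufficiently small $\varepsilon$
and $\beta$, every solution of \eqref{eq:flow} in $\cX^\rho$ with
$\n{x(0)}_\mrho\le b$ satisfies $\n{x(t)}_\mrho\le k_{2,\rho}(b)$ for $t\ge0$,
and $\n{x(t)}_\mrho\le v$ for $t\ge v$.
\end{lemma}
\begin{proof}
Use Assumption~\ref{as:fast} with $\Delta=2k_{2,\rho}(b)$, and drop the index
$\rho$ from the functions. Choose $u>0$ with $\oa_2(u)<\ua_2(v)$. In the band
$\oa_2(u)\le V_2(x)\le\ua_2(\Delta)$ we have $u\le\n{x}_\mrho\le\Delta$. There
$z$ lies in a compact set, on which $F_1$ has a bound $L$ independent of
$\beta$. If $\alpha_\beta(\beta)\le u$ and $\varepsilon$ is small, then at almost
all times spent in the band
\[
\dot V_2\le ML-\alpha_2(u)/\varepsilon\le-\oa_2(b)/v.
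\]
The levels $\ua_2(v)\le\oa_2(b)$ are interior to the band, so $V_2$ crosses
neither of them upward. It starts at or below the higher level, and is
therefore at or below the lower one from time $v$ on. Both claims now follow
from \eqref{eq:V2a}.
\end{proof}

\subsection{Analysis of the slow states}

Call a solution of \eqref{eq:sys}, with any $\varepsilon>0$,
\emph{$v$-settled} if $\beta\le v$ and if $\n{\phi}_\cM\le v$ holds just before
every jump, and on every flow interval after its first $v$ units of time. Tails
and initial segments of a $v$-settled solution are $v$-settled.

\begin{lemma}\label{lem:slow}
Fix $\gamma,\tau$, numbers $c,T>0$, and $a>s\ge\delta>0$. Suppose that every
solution $y$ of \eqref{eq:red} with $\n{y(0,0)}_\cA\le s$ satisfies
\begin{equation}\label{eq:P}
\n{y(t,j)}_\cA<a\ \text{ for all }(t,j),\qquad
\n{y(t,j)}_\cA<\delta\ \text{ for }t+j\ge T.
\end{equation}
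Then, for all sufficiently small $v$, \eqref{eq:P} also holds for the slow
component of every $v$-settled solution $\phi$ with
$\n{\phi_1(0,0)}_\cA\le s$ and $\n{\phi}_\mA\le c$ throughout.
\end{lemma}
\begin{proof}
It suffices to prove the claim for $t+j\le2T+1$. Indeed, a longer solution has
a point with hybrid time in $[T,T+1]$, where then $\n{\phi_1}_\cA<\delta\le s$.
Its tail from that point satisfies the same hypotheses. Passing to this tail
lowers a hybrid time greater than $2T+1$ by at least $T$ and leaves it above
$T$, so the claim follows by induction.

Suppose that the claim fails on this horizon. For each $m\ge1$, take a
$\frac1m$-settled counterexample and end it at a point where \eqref{eq:P}
fails. Along a subsequence, these solutions have the same number of jumps and
violate the same inequality. We show that, along a further subsequence, their
slow components converge to a solution of \eqref{eq:red}.

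\emph{Flows.} Fix $j$, shift the $j$th flow interval of the $m$th solution to
$[0,d_m]$, and let $y_m$ be the slow component on it, held constant on
$[d_m,2T+1]$. Since $F_1$ is bounded on $\cZ_c\times[0,\bar\beta]$, the $y_m$ are
uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, we
may assume that $d_m\to d$ and that $y_m$ converges uniformly to a Lipschitz
function $y$ with values in $\cX_1$.

Let $y$ be differentiable at $t\in(0,d)$ and let $\eta>0$. There is $\lambda>0$
such that, for $z\in\cZ_c$,
\begin{equation}\label{eq:usc}
\max\{\n{x_1-y(t)},\ \n{z}_\cM,\ \beta\}\le\lambda
\quad\Longrightarrow\quad F_1(z)\subset F_{\rm r}(y(t))+\eta\mathbb B.
\end{equation}
Otherwise, compactness and outer semicontinuity would give a point of
$\{y(t)\}\times H_1(y(t))$ at which, for $\beta=0$, $F_1$ has an element outside
$F_{\rm r}(y(t))$. For small $\sigma>0$ and all large $m$, the $m$th solution
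satisfies the premise of \eqref{eq:usc} on $[t,t+\sigma]$, because it is
$\frac1m$-settled. The set on the right is closed and convex, so it contains the
average $(y_m(t+\sigma)-y_m(t))/\sigma$ of $\dot y_m$. Letting $m\to\infty$,
then $\sigma\to0$, then $\eta\to0$ gives $\dot y(t)\in F_{\rm r}(y(t))$.

\emph{Jumps.} We may assume that the values of $z$ before and after each jump
converge, say to $z$ and $z^+$. Then $x_1\in D_1$, and $\n{z}_\cM=0$ because the
solutions are $\frac1m$-settled. Outer semicontinuity gives $z^+\in G_1(z)$ at
$\beta=0$. Hence $x_1^+\in G_{\rm r}(x_1)$.

Since $y_m(0)\to y(0)$ and $y_m(d_m)\to y(d)$, the limiting flows and jumps join
into a solution of \eqref{eq:red}. Its initial value, final value and final
hybrid time are the limits of those of the slow components. It thus starts
within $s$ of $\cA$. It ends either at distance at least $a$, or at distance at
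least $\delta$ and at hybrid time at least $T$. This contradicts \eqref{eq:P}.
\end{proof}

\subsection{Analysis of the full system}

For $s>0$ define, independently of the parameters,
\begin{equation}\label{eq:kappa}
a:=2k_1(g(h(s))),\qquad b:=g(h(a)),\qquad\rho:=\lceil b\rceil,\qquad
\kappa(s):=h(k_{2,\rho}(b)).
\end{equation}
Note that $s<a\le b\le k_{2,\rho}(b)\le\kappa(s)$.

\begin{lemma}\label{lem:regular}
Let $s\ge\delta>0$. For small parameters there is $T>0$ such that every regular
solution with $\n{\phi(0,0)}_\mA\le s$ has the following properties:
\begin{enumerate}
\item[(i)] $\n{\phi(t,j)}_\mA\le\kappa(s)$ on its domain;
\item[(ii)] $\n{\phi_1(t,j)}_\cA\le\delta$ for $t+j\ge T$;
\item[(iii)] if its domain contains a point with $t+j\ge T+2$, then
$\n{\phi}_\mA\le h(\delta)$ at some hybrid time not exceeding $T+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The reduced system.} Use Assumption~\ref{as:slow} with $\Delta=a$, and let
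$\gamma$ be so small that $\alpha_\gamma(\gamma)\le s$. The set
$S:=\{y\in\cX_1\mid V_1(y)\le\oa_1(g(h(s)))\}$ contains every $y\in\cX_1$ with
$\n{y}_\cA\le g(h(s))$, and lies within $a/2$ of $\cA$. By \eqref{eq:V1}, a
solution of \eqref{eq:red} cannot leave $S$ by flowing, or by jumping from
$\n{y}_\cA\ge s$. By \eqref{eq:h} and \eqref{eq:g}, a jump from $\n{y}_\cA\le s$
also lands in $S$. Together with practical attractivity, this shows that for
small $\gamma$ and every $\tau$ the hypothesis of Lemma~\ref{lem:slow} holds for
some $T>0$.

Fix such $\gamma,\tau$. Take $v\le\min\{1,\theta,\delta\}$ from
Lemma~\ref{lem:slow} with $c=\kappa(s)$. Let $\varepsilon$ and $\beta\le v$ be
small enough for Lemma~\ref{lem:fast}.

\emph{The full system.} Stop $\phi$ at the first point, if any, where
$\n{\phi_1}_\cA\ge a$. We claim that every flow interval of the stopped solution
begins with $\n{\phi}_\mA\le b$. This is true of the first interval. If it is
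true of some interval, then $\n{\phi_1}_\cA\le b\le\rho$ on that interval, by
the stopping rule. Lemma~\ref{lem:fast} gives $\n{\phi}_\cM\le k_{2,\rho}(b)$ on
the interval, and $\n{\phi}_\cM\le v$ after its first $v$ units of time. If the
interval ends in a jump, it has lasted at least $\theta\ge v$. The jump then
starts with $\n{\phi}_\cM\le v\le a$ and $\n{\phi_1}_\cA<a$, so it lands within
$g(h(a))=b$ of $\mA$. This proves the claim.

The stopped solution is therefore $v$-settled, and it satisfies (i) by
\eqref{eq:h}. Lemma~\ref{lem:slow} gives \eqref{eq:P} for its slow component. In
particular, the stop never occurs, which proves (i) and (ii).

For (iii), take a point with hybrid time in $[T,T+1]$. From there, $\phi$ either
flows for one unit of time or reaches a jump sooner. In both cases it arrives,
at a hybrid time in $[T,T+2]$, at a point with $\n{\phi}_\cM\le v\le\delta$. Now
apply (ii) and \eqref{eq:h}.
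\end{proof}

\subsubsection*{Semi-global boundedness}

Given $\Delta>0$, take $N,T^*$ from Assumption~\ref{as:dwell}. Put
$\psi:=g\circ\kappa$, so that $\psi(s)\ge\kappa(s)\ge s$, and let $\psi^i$ be its
$i$th iterate. Fix $s\in(0,\Delta]$ and let $\n{\phi(0,0)}_\mA\le s$. The
irregular jumps cut $\phi$ into at most $N+1$ regular pieces, numbered from $0$.
Apply Lemma~\ref{lem:regular}(i) at the radii $s,\psi(s),\dots,\psi^N(s)$, and
\eqref{eq:g} at the cuts. By induction, piece $i$ starts within $\psi^i(s)$ of
$\mA$ and stays within $\kappa(\psi^i(s))$. Hence, for small parameters,
\begin{equation}\label{eq:bound}
\n{\phi(0,0)}_\mA\le s\quad\Longrightarrow\quad
\n{\phi(t,j)}_\mA\le\psi^{N+1}(s)\ \text{ on the domain of }\phi.
\end{equation}

\subsubsection*{Practical attractivity}

At most $T^*/\theta$ regular jumps occur by time $T^*$. By \eqref{eq:bound} with
$s=\Delta$, the following therefore holds for small parameters:
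\begin{itemize}
\item[$(\ast)$] If $\n{\phi(0,0)}_\mA\le\Delta$, then the last piece of $\phi$
is a regular solution that starts within $\psi^{N+1}(\Delta)$ of $\mA$, at a
hybrid time not exceeding $T_0:=T^*+T^*/\theta+N$.
\end{itemize}
Given $\delta\in(0,\Delta)$, Lemma~\ref{lem:regular}(ii) with
$s=\psi^{N+1}(\Delta)$ then yields $\n{\phi_1(t,j)}_\cA\le\delta$ for
$t+j\ge T_0+T$.

Finally, $\n{x}_{\cA\times\cX_2}=\n{x_1}_\cA$ on $\cX$. If $\cX_2'$ is compact,
then $\n{x}_\mA\le\n{x_1}_\cA+\operatorname{diam}\cX_2'$. Since $\Delta$ was
arbitrary, Theorem~\ref{thm:1} follows. \qed

\section{Proof of Theorem \ref{thm:2}}\label{app:2}

Let $\Delta>\delta>0$, and keep $N$, $\psi$ and $T_0$ from Appendix~\ref{app:1}.

\subsubsection*{Stability}

As $s\to0$, the compact sets of values of $z$ allowed by the premise of
\eqref{eq:h} decrease to $\cZ_0$. Hence $h(s)\to0$. Also $g(s)\to0$. Otherwise,
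compactness of $\mathcal P$ and Assumption~\ref{as:reg} would give a parameter
value and a point $z\in\cZ_0$ with $G_1(z)\not\subset\cZ_0$, contrary to
Assumption~\ref{as:inv}.

In \eqref{eq:kappa} we thus have $a,b\to0$. In particular $\rho=1$ for small
$s$, so $\kappa(s)\to0$ and $\psi(s)\to0$. Choose $r\in(0,\Delta]$ with
$\psi^{N+1}(r)\le\delta$. By \eqref{eq:bound}, for small parameters every
solution that starts within $r$ of $\mA$ stays within $\delta$ of it.

\subsubsection*{Practical attractivity}

Choose $\delta'>0$ with $h(\delta')\le r$, and let
$\n{\phi(0,0)}_\mA\le\Delta$. By $(\ast)$, Lemma~\ref{lem:regular}(iii) applies
to the last piece of $\phi$, with $s=\psi^{N+1}(\Delta)$ and with $\delta'$ in
place of $\delta$. So, for small parameters, at any point of its domain with
$t+j\ge T_0+T+2$ the solution has already come within $r$ of $\mA$. Stability,
applied to the tail from that moment, gives $\n{\phi(t,j)}_\mA\le\delta$. \qed

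\end{document}
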